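# Silence as Bad News: Weak Links Can Sustain Adaptation without Trembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Acemoglu, Ozdaglar and Pattathil (2023), myopic Bayesian agents track a state that is redrawn at rate $\lambda$. They learn through weak links, activated at total rate $\gamma$, and through trembles, which occur at rate $\epsilon$. If agents switch only when information arrives, every fixed network falls to the payoff of random choice as $\epsilon\to0$. We show that equilibrium behavior can do far better, because silence can be evidence against one's own action. We assume that links recover instantly, that there is no network payoff, that strongly connected agents pool their information, and that a deliberate switch reveals the state just as a tremble does. For large $\gamma/\lambda$, we construct one finite network that has, for every $\epsilon\in[0,\lambda]$, an equilibrium in which the long-run share of wrong actions is $(1+o(1))\lambda/(2\gamma)$. When $\epsilon=0$ we need some initial disagreement. When $\epsilon>0$ and the initial action is strictly optimal, every equilibrium has this loss. A matching lower bound holds for all networks and all equilibria.

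## 1 Introduction

A society in which everyone takes the same action learns nothing about the alternative. To keep up with a changing world, it needs someone to break each consensus. The usual candidates are agents who make mistakes, receive outside signals, or are patient enough to experiment. This paper shows that a suitable pattern of weak links can replace all three.

### 1.1 Main Argument

We work in the model of Acemoglu, Ozdaglar and Pattathil (2023), henceforth AOP. At each tick of a common clock, one weak link between disagreeing agents is activated, and both ends learn which action is better. AOP's Lemmas 1 and 2 assert that an agent keeps favoring the action she last saw to be better. Only a tremble can then end a consensus, so on any fixed network welfare tends to $1/2$ as trembles vanish (Proposition 1). AOP's Theorem 4 identifies stars as the best networks, and obtains welfare near one by sending their size to infinity.

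The monotonicity of beliefs is correct on stars, but it fails in general. Our example, the *double star*, has a large core, many individual relays, and one scout. Each relay has many weak links to the core and one to the scout.

Suppose that the scout and most relays play $+$. If $+$ is better, the clock works through the few relays who play $-$, and it sometimes picks one of the scout's links. If $-$ is better, the core switches, and its many disagreements crowd her links out. She therefore hears *less* when she is wrong. After a long silence she is willing to try the other action, even though she is myopic. She also does so when consensus has in fact been reached, because she cannot be sure of it.

We prove two results on welfare, with no network payoff and with the information structure of Section 2.

- With instant link recovery, a double star whose size is polynomial in $\gamma/\lambda$ has an equilibrium with loss $(1+o(1))\lambda/(2\gamma)$ as $\gamma/\lambda\to\infty$ (Theorem 3). The network does not depend on $\epsilon$, and the estimate is uniform over $\epsilon\in[0,\lambda]$. At $\epsilon=0$, the relays must not start out unanimous.
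- For $\epsilon\le\lambda$, every equilibrium of every network has loss at least $(1-o(1))\lambda/(2\gamma)$ (Theorem 2).

To first order, then, nothing is lost by removing trembles altogether.

### 1.2 Broader Context

AOP view weak links as a way of preserving diversity. In our construction they also recreate it after it has disappeared. A related idea appears in work on incentivized exploration, where a planner induces myopic agents to explore by controlling what they learn (Kremer, Mansour and Perry 2014; Che and Hörner 2018). Immorlica, Mao, Slivkins and Wu (2018) achieve this with a disclosure structure fixed in advance. Those papers have an unchanging state and a stream of new agents. Here the same finitely many agents explore forever.

### 1.3 Economics and Game Theory Literatures

Bala and Goyal (1998) study myopic learning from neighbors with a fixed state, where connected agents end up with equal payoffs. With a changing state, Moscarini, Ottaviani and Smith (1998), Huang (2022), Dasaratha, Golub and Hak (2023), and Lévy, Pęski and Vieille (2024) rely on fresh private signals, free or purchased. Our agents have none.

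Inference from inaction is central to Board and Meyer-ter-Vehn (2021), and inference from the absence of news to Frick and Ishii (2024). The closest phenomenon we know is the "spontaneous adoption" example of Hann-Caruthers, Pan and Tamuz (2024), in which an agent adopts after a period when nobody did. That is a single event under a fixed state. Our task is to make such switches recur, quickly, after every consensus. We know of no earlier equilibrium of AOP's model in which a fixed network stays above random choice as $\epsilon\to0$.

### 1.4 Rest of the Paper

Section 2 sets out the model. Section 3 studies beliefs and establishes existence of equilibrium. Section 4 contains the welfare results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

### 2.1 Network

There are $n$ agents. The components formed by strong links are called *islands*. As in AOP's treatment of island networks, the members of an island share their beliefs and their action, so an island is one decision maker. Weak links join agents in different islands. Two islands may be joined by several weak links.

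### 2.2 Actions and Rewards

Time is continuous. Actions and the state $\sigma_t$ take the values $\pm1$, written $\pm$. An island is *right* if its action equals the state, and *wrong* otherwise. Being right pays one unit more. There is no network payoff ($\tau=0$ in AOP).

The state is redrawn uniformly at rate $\lambda$. **We choose the unit of time so that $\lambda=2$.** The state then flips at rate one, and $\lambda/(2\gamma)=1/\gamma$.

Initial actions are commonly known and are optimal under the common prior. The initial condition is *strict* if they are strictly optimal. AOP start from a common action and prior $1/2$.

### 2.3 Information Structure

An island *observes* the current state in three ways, and sees nothing else.

1. **Activation.** A clock *ticks* at rate $\gamma$. At a tick, one weak link is drawn uniformly from those whose ends disagree, if there are any. The islands at its ends see the state and the identity of the link.
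2. **Tremble.** At rate $\epsilon\ge0$, a uniformly drawn agent tries the other action, and her island sees the state.
3. **Probe.** An island may deliberately try the other action, and it then sees the state.

The first two are AOP's, and we call them *news*. AOP do not need the third, since their Lemma 2 excludes such switches. We give a probe the same informational content as a tremble, which is the same act.

After an observation the island plays the state it saw. The observation is a *correction* if this changes its action, and is *confirming* otherwise.

In AOP a used link recovers at rate $\phi$. Except in Theorem 2 we take $\phi=\infty$, one of the two cases in their Theorem 4.

### 2.4 Bayesian-Nash Equilibrium

At time zero and after each observation, a strategy chooses a *deadline*, possibly infinite, using the island's record and private randomization. The island probes at the deadline unless news comes first. The *margin* of an island playing $a_t$ is
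$$m_t=\mathbb E[a_t\sigma_t\mid\text{its record at }t].$$
Keeping the current action maximizes the current payoff if and only if $m_t\ge0$, and switching does so if and only if $m_t\le0$.

**Definition 1.** A strategy profile is an *equilibrium* if, almost surely, every island's margin is always nonnegative and equals zero whenever it probes.

Let $h_t\in[0,\gamma]$ be the rate at which an island's links are being activated. Between observations, Bayes' rule gives
$$\dot m_t=-2m_t-\operatorname{Cov}(a_t\sigma_t,h_t\mid\text{record}).$$
Hence $|\dot m_t|\le\gamma+2$, and an equilibrium probe comes at least $1/(\gamma+2)$ after the previous observation.

### 2.5 Average Welfare

The *loss* $\mathcal L$ is the long-run time average of the expected fraction of agents who are wrong. Average welfare is $1-\mathcal L$. If the averages do not converge, our statements apply to every limit point.

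## 3 Equilibrium Characterization

### 3.1 Belief Dynamics

Consider an island that neither probes nor trembles during some interval. Say that *silence is good news* for it if the following holds from every history and for every such interval: its links are at least as likely to stay unused when the state is held at its action as when the state is held at the opposite value.

**Lemma 1.** If silence is good news for an island, then $m_t\ge e^{-(\gamma+2)(t-T)}m_T$, where $T$ is the time of its last observation, or $T=0$ if there has been none.

### 3.2 The Double Star

Put
$$K=\lceil\gamma\log\gamma\rceil,\qquad M=\lceil\gamma^4\rceil,\qquad \beta=\frac{\gamma}{K+1}\sim\frac1{\log\gamma}.$$

**Definition 2.** A *double star* has $n\ge M^4$ agents. The *scout* and $M$ *relays* are islands of size one, and all other agents form one island, the *core*. Each relay has one weak link to the scout and weak links to $K$ members of the core. There are no other weak links. We call the core and the scout *hubs*.

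All statements about the double star assume that $\gamma$ exceeds an absolute constant and that $0\le\epsilon\le\lambda$.

**Lemma 2.** If relays never probe, then silence is good news for each relay, whatever the hubs' strategies.

The scout is different. Let $k_t$ be the number of relays playing $-$, and let $\mathbb P_t$ be her posterior. Define
$$\ell_t=-\log\mathbb P_t(1\le k_t\le K),\qquad r_t=\log\frac{\mathbb P_t(k_t\ge1)}{\mathbb P_t(1\le k_t\le K)}\in[0,\ell_t].$$

**Lemma 3.** Suppose that relays never probe and that the core follows any strategy. If $\ell_T<\infty$, and throughout $(T,T+d)$ the scout plays $+$, has no observation and has a nonnegative margin, then
$$d\le \frac{8\ell_T}{\sqrt\beta}+\frac{40(r_T+20\log\gamma)}{\beta}.$$

Any positive belief that a few relays disagree with her therefore forces the scout to probe in finite time, unless news comes first. In particular, AOP's Lemma 1 fails on this network.

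**Theorem 1.** The double star has an equilibrium in which relays never probe. If the initial condition is strict, relays never probe in any equilibrium.

## 4 Adaptation to Change

### 4.1 Low Welfare without Probes

**Proposition 1.** Fix $\gamma$ and a network. If each island probes at most once, then $\mathcal L\ge\frac12-C\epsilon$, where $C$ depends only on $\gamma$ and the network. This applies to every equilibrium of a star, that is, a network in which one island has a single weak link to each other island and there are no other weak links.

### 4.2 A Limit for All Networks

Probes give an island information beyond what the clock supplies. The next result shows that they cannot add much when the clock is fast.

**Theorem 2.** Let $\Gamma=2(\gamma+\epsilon)/\lambda$. For every network, every recovery rate $\phi$ and every equilibrium,
$$\mathcal L\ \ge\ \Big(2+\Gamma+\frac{2\Gamma}{\log(1+\Gamma/4)}\Big)^{-1}.$$
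For $\epsilon\le\lambda$, the right side is $(1-o(1))\lambda/(2\gamma)$ as $\gamma/\lambda\to\infty$.

### 4.3 Most Adaptive Networks

**Theorem 3.** Consider a double star with $0\le\epsilon\le\lambda$. If $\epsilon=0$, assume that the relays do not all start with the same action. In every equilibrium in which relays never probe,
$$\mathcal L=(1+o(1))\frac{\lambda}{2\gamma}\qquad\text{as }\gamma/\lambda\to\infty,$$
uniformly over $\epsilon$, $n\ge M^4$, the initial condition and the equilibrium.

By Theorem 1 such an equilibrium exists, and with $\epsilon>0$ and a strict initial condition there are no others. Together with Proposition 1, this shows that stars are far from optimal as $\epsilon\to0$ once agents draw inferences from silence.

The main difficulty is that the scout grows more confident during a consensus, so she may probe less and less often. We show that the bound in Lemma 3 grows only by a factor $1+o(1)$ per probe, apart from additive terms. Each probe finds a change with probability $1/2$, and this outweighs the growth. We then show that consensus is rarely reached, and that the scout rarely delays the core.

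## 5 Discussion and Conclusions

Competition among weak links makes silence informative. In the double star this is enough to sustain exploration and to attain the smallest possible loss to first order. Several questions remain.

- The mechanism uses AOP's common clock, and our proof uses instant recovery. We do not treat independent link clocks, or the double star with finite $\phi$.
- The scout may act on a very small margin, so a switching cost could change the conclusion.
- The network has order $(\gamma/\lambda)^{16}$ agents. We have not tried to minimize this exponent.

## Appendix

Below, $C$ denotes absolute constants, and $o(1)$ is uniform as $\gamma\to\infty$. The long-run *rate* of an event is its expected count in $[0,T]$ divided by $T$, taken along a sequence of horizons on which all the averages we use converge. A *cycle* of an island runs from one observation to the next. A *self-correction* is a correction by a probe or tremble.

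There is a flip between any two corrections of an island, so its corrections have rate at most one. An equilibrium probe is a correction with probability $1/2$. Hence **in equilibrium every island probes at rate at most 2**.

In the double star, relays tremble at total rate at most $2M^{-3}$.

### Proof of Lemma 1

Let the island play $+$, and let $\zeta$ be its first activation after $T$. Its own trembles are independent of everything else, so their absence is uninformative. Thus $m_t=\mathbb E[\sigma_t;\zeta>t]/\mathbb P(\zeta>t)$.

Condition on the time of the last redraw in $(T,t]$ and on the history before it. The state is then constant until $t$ and equally likely to be $+$ or $-$. By hypothesis, the contribution to the numerator is nonnegative.

With probability $e^{-2(t-T)}$ there is no redraw. The conditional contribution is then at least $m_Te^{-\gamma(t-T)}$. This is clear if $T$ is an observation time, and for $T=0$ it follows by using the hypothesis once more. ∎

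### Proof of Lemma 2

Let relay $i$ play $+$, and let $j\ge1$ relays play $+$ in all. A tick selects one of $i$'s links with the following probability.

| (core, scout) | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| probability | $0$ | $f_j=\frac1{j+K(M-j)}$ | $\frac K{Kj+M-j}$ | $\frac1j$ |

The second entry lies in $[1/(KM),1/M]$. The third lies in $[1/M,1/j]$ and decreases in $j$.

Under a constant state, islands only move toward that state. So, starting from any column but the second, the probability never exceeds its initial value under state $+$, and never falls below it under state $-$. This settles those cases.

Now start from $(+,-)$. Merge the ticks and the other relays' trembles into one Poisson process, and condition on its points in the interval. Let $q_\pm$ be the probability that one of $i$'s links is used under state $\pm$. If there is at most one point, then $q_+\le q_-$, since self-corrections by hubs only help the comparison.

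Suppose there are at least two points and the first two are ticks. Under state $+$, relay $i$ is reached only if the scout is corrected through her. Therefore
$$q_+\le f_j+\frac{1-jf_j}{j+1}=\frac{1+f_j}{j+1}\le\min\Big\{\frac1j,\frac34\Big\}.$$
Under state $-$, we have $q_-\ge\min\{2/j,1\}$ if the core corrects itself before the first tick. Otherwise the first tick reaches $i$, corrects the core, or converts another relay, and so
$$q_-\ge f_j+\frac{1-jf_j}{j}+\frac{(j-1)f_j}{KM}\ge\frac1j+\frac{j-1}{(KM)^2}.$$
In all cases $q_--q_+\ge(KM)^{-2}$. One of the first two points is a tremble with probability at most $4/(\gamma M^3)<\frac12(KM)^{-2}$, so the inequality survives averaging. ∎

### Proof of Lemma 3

Condition on the scout's record at $T$, reset time to zero, and write $\ell=\ell_T$ and $r=r_T$. Run the process without her probes and trembles, and let $\zeta$ be her first activation. With $a$ denoting the core's action, put
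$$\mu_t(f)=\mathbb E[f(\sigma_t,a_t,k_t);\zeta>t],\qquad\Phi(t)=\mu_t(1\le k\le K),\qquad D(t)=\mu_t(k\ge1).$$
Her posterior after a silence of length $t$ is $\mu_t/\mu_t(1)$. Her activation rate is
$$h=\beta\,\mathbf 1_{k\ge1}\ \text{ if }a=+,\qquad h=\frac{\gamma k}{K(M-k)+k}\ \text{ if }a=-.$$
Thus $h\le\beta$ for $k\le M/2$, and $h\ge\beta/3$ for $k\ge M/4$. Note also that $\gamma-\beta=K\beta$.

Let $\mathcal G$ be the generator of flips, ticks and relay trembles, killed at $\zeta$. The only other transitions are the core's self-corrections. If these never increase $f$, then $d\mu_t(f)\le\mu_t(\mathcal Gf)\,dt$. If they never decrease $f$, the reverse inequality holds.

For $\theta\in\{0,\frac13\}$ define
$$v_\theta=1-\frac{(1-\theta)\beta\sigma}4+\frac{2\beta}\gamma\mathbf 1_{\sigma=+,\,a=-}.$$
Self-corrections do not increase $v_\theta$. Wherever $k\ge1$ and $h\ge\theta\beta$,
$$\mathcal Gv_\theta\le-\Big(\frac{1+\theta}2-o(1)\Big)\beta v_\theta.\tag{A1}$$
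To check this, ignore terms of order $o(\beta)$. At $(\sigma,a)=(+,+)$, flips contribute $(1-\theta)\beta/2$ and killing contributes $-\beta$. At $\sigma=-$, they contribute $-(1-\theta)\beta/2$ and at most $-\theta\beta$. At $(+,-)$, flips contribute at most $\beta/2$. There every tick either kills or corrects the core, so ticks contribute at most $-2\beta$.

**Lemma A1.** There is $\eta=o(1)$ such that, for $0\le s\le t$,
$$\Phi(t)\ge\gamma^{-3}e^{-(1/2+\eta)\beta(t-s)}\Phi(s),\tag{A2}$$
$$D(t)\le\gamma^5e^{r+2\eta\beta t}\,\Phi(t).\tag{A3}$$

*Proof.* Start from any history with $1\le k\le K$. We first bring $k$ into $[K/4,3K/4]$. Require the state to point in the needed direction before the next tick. Then require at most $K/4+2$ ticks that miss the scout, with no flip or relay tremble. This has probability at least $\gamma^{-2}$.

Next use blocks of length $b=\beta^{-3/2}$. Within a block, let $Y$ be the running sum of the values of $\sigma$ at ticks. The process $Y-\gamma\int\sigma$ is a martingale with variance at most $\gamma b$. By the functional central limit theorem for the two-state chain $\sigma$, the path of $Y/(\gamma\sqrt b)$ converges to Brownian motion. Since $b\ll\gamma\sqrt b\ll K$, the following hold together with probability at least $1/3$:

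- There is no relay tremble, and there are at most $2b$ flips and $2\gamma b$ ticks.
- At most $(\frac12+o(1))\gamma b$ ticks occur in state $+$.
- $|Y|\le K/10$ throughout. At the end $|Y|>2b+1$, and $-Y$ points from the initial $k$ toward $K/2$.

Until $\zeta$, each tick changes $k$ by $-\sigma$, except for at most one tick per constant stretch of $\sigma$, which corrects the core. So $k$ stays in $[1,K]$ and ends the block in $[K/4,3K/4]$.

A tick reaches the scout with probability at most $1/(K+1)$, and with probability at most $2/M$ when $\sigma=a=-$. Given the flips and tick times, all ticks therefore miss her with probability at least
$$\Big(1-\frac1{K+1}\Big)^{(1/2+o(1))\gamma b+2b+1}\Big(1-\frac2M\Big)^{2\gamma b}=e^{-(1/2+o(1))\beta b}.$$
The factor $1/3$ is absorbed because $\beta b\to\infty$. At most $(t-s)/b+1$ blocks are needed, and $e^{-\beta b}\ge1/\gamma$. This proves (A2).

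Enlarge $\eta$ so that it exceeds both $\beta$ and the error in (A1). Applying (A1) to $v_0\mathbf 1_{k>K}$, and bounding the inflow from $k=K$, gives
$$D(t)-\Phi(t)\le2e^{-(1/2-\eta)\beta t}e^r\Phi(0)+4\gamma\int_0^te^{-(1/2-\eta)\beta(t-s)}\Phi(s)\,ds.$$
Bounding $\Phi(0)$ and $\Phi(s)$ by (A2) yields (A3). ∎

We now show that activations occur mostly when the scout is right. Put $\kappa=\sqrt\beta$ and $u=\min\{k/K,1\}$. Define $F=0$ at $k=0$, and for $k\ge1$ define $F$ by the table. Its last two columns give lower bounds valid for $1\le k\le M/3$.

| $(\sigma,a)$ | $F$ | $\mathcal GF-\kappa F\ge$ | $\sigma h\ge$ |
|---|---|---|---|
| $(+,+)$ | $u$ | $-1-o(1)$ | $\beta$ |
| $(+,-)$ | $(1-3/\gamma)u$ | $(2-o(1))u$ | $0$ |
| $(-,+)$ | $0$ | $2$ | $-\beta$ |
| $(-,-)$ | $\kappa u+\beta^2$ | $(1-o(1))u$ | $-(\frac12+o(1))\beta u$ |

Relay trembles contribute $o(u)$ in every row. In the first row, flips cost $u$ and ticks cost at most $2\beta$. In the second, corrections of the core gain $(3-o(1))u$ and flips cost at most $u$. In the third, corrections of the core gain at least $(\gamma-\beta)\beta^2$. In the fourth, the total is at least
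$$(1-o(1))u-2(\kappa u+\beta^2)+\kappa\beta\mathbf 1_{k<K},$$
where $\kappa\beta\ge2\beta^2$, and $u=1$ for $k\ge K$.

We have $0\le F\le1$, and $\mathcal GF\ge0$ at $k=0$. Hence, in every configuration,
$$\sigma h+\tfrac34\beta(\mathcal GF-\kappa F)\ge\frac\beta{5K}\mathbf 1_{k\ge1}-3\gamma\mathbf 1_{k>M/3}.\tag{A4}$$

Set $t_1=2\ell/\kappa$ and $t_2=2t_1+20(r+20\log\gamma)/\beta$. Define a continuous weight $g$ with $g(0)=1$ as follows. The slope of $\log g$ is $\kappa$ on $[0,t_1]$, then $0.6\beta$ on $[t_1,t_2]$, and then $-\kappa$ until the time $t_3\le2t_2$ at which $g$ returns to one. It suffices to rule out $d\ge t_3$.

Suppose $d\ge t_3$. The function $N(t)=\mu_t(\sigma)$ is nonnegative on $[0,t_3]$ and satisfies $N'=-2N-\mu_t(\sigma h)$. Thus $(gN)'\le-g\mu_t(\sigma h)$, and $\int_0^{t_3}g\mu_t(\sigma h)\le1$. Self-corrections do not decrease $F$, so also $\int_0^{t_3}g\mu_t(\mathcal GF-\kappa F)\le1$. By (A4),
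$$\frac\beta{5K}\int_0^{t_3}gD\le2+3\gamma\int_0^{t_3}g\,\mu_t(k>M/3).\tag{A5}$$

To control the last term, let $\Psi(t)=\mu_t\big(v_{1/3}\,(k/M-\frac14)_+\big)$. Then $\mu_t(k>M/3)\le24\Psi$ and $\Psi\le D$. By (A1),
$$d\Psi\le\big(-0.65\beta\Psi+4\gamma D/M\big)dt.$$
Since $g'\le0.6\beta g$ after $t_1$,
$$\int_{t_1}^{t_3}g\Psi\le\frac{20}\beta\Big(g(t_1)D(t_1)+\frac{4\gamma}M\int_0^{t_3}gD\Big).$$
Substitute this in (A5). As $\gamma^2/(\beta M)=o(\beta/K)$, we obtain
$$\int_0^{t_3}gD\le\gamma^3\Big(1+g(t_1)D(t_1)+\int_0^{t_1}gD\Big).\tag{A6}$$

Write $A=g(t_1)\Phi(t_1)$. For $s\le t_1$, (A2) gives $g(s)\Phi(s)\le\gamma^3e^{-\kappa(t_1-s)/2}A$. At $s=0$ this says $1\le\gamma^3A$. With (A3), the right side of (A6) is therefore at most $\gamma^{12}e^{r+2\eta\beta t_1}A$.

By (A2) on $[t_2-1,t_2]$, the left side is at least
$$\gamma^{-4}e^{\beta(t_2-t_1)/20}A=\gamma^{16}e^{r+\beta t_1/20}A.$$
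This is a contradiction. ∎

### Proof of Theorem 1

We use a compactness argument in the manner of Baxter and Chacon (1977) and Milgrom and Weber (1985). Let relays never probe. For a large integer $J$, let each hub probe at a time in $\{0,1/J,2/J,\dots\}$ exactly when its margin is at most $(\gamma+2)/J$. Margins depend only on earlier behavior, so this defines a profile by induction. In this profile the hubs' margins are nonnegative, and each probe comes at least $1/(2\gamma+4)$ after the previous observation.

*Limiting strategies.* Feed a hub's strategy two independent artificial inputs. One is a Poisson process $\omega$ of news, with unit rate for each mark, where a mark is the source of the news and the state shown. The other is a sequence of fair coins $c_1,c_2,\dots$ serving as probe outcomes. Let $Q^J$ be the joint law of the inputs and the resulting probe times $t_1\le t_2\le\dots$ in $[0,\infty]$. These laws are tight, so along a subsequence they converge for both hubs.

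For all $j$ and $s$, the collection $(\omega|_{(s,\infty)},c_j,c_{j+1},\dots)$ is independent of
$$(\omega|_{[0,s]},\ c_1,\dots,c_{j-1},\ t_1\wedge s,\dots,t_j\wedge s).$$
This independence passes to the limit. The limiting probe times can therefore be generated successively, without anticipation, by applying conditional quantile functions to independent uniform variables.

The minimum gap passes to the limit as well. News follows a given probe within time $\delta$ with probability $O(\delta)$, uniformly in $J$. So in the limit no probe coincides with news, and the limit is a strategy.

*Limiting outcomes.* On $[0,T]$, the true law of play has a density with respect to the product of the two hubs' laws and the laws of the state and the relay trembles. The density is the usual point-process likelihood of the hubs' news, multiplied by $2\cdot\mathbf 1\{c_j=\sigma_{t_j}\}$ for each probe.

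This density is the same function for all strategies. It is bounded by an exponential in the number of news items, so it is uniformly integrable. It is continuous except where an event occurs at $T$, or two events that are not both probes coincide. For all but countably many $T$, this exceptional set is null under the limiting product law.

Consequently two families of relations hold in the limit, for bounded continuous test functions $f$ of a hub's record. First, $\mathbb E[a_t\sigma_tf]\ge0$ for $f\ge0$ depending on the record up to $t$, for all but countably many $t$. Second, $\mathbb E[\sigma_{t_j}f]=0$ for $f$ depending on $t_j$ and the earlier record and vanishing for large $t_j$. Margins are right-continuous, so these are the hubs' equilibrium conditions. The relays' conditions follow from Lemmas 1 and 2.

*Strict initial conditions.* Let $m_0>0$ be the initial margin, and take any equilibrium. Let $t^*$ be the supremum of times before which almost surely no relay probes. If $t^*<\infty$, Lemmas 1 and 2 bound all relay margins up to $t^*$ below by $m_0e^{-(\gamma+2)t^*}$. Margins fall at bounded speed, so no relay probes for a further fixed time. Hence $t^*=\infty$. ∎

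### Proof of Proposition 1

Suppose an island is wrong a fraction $e$ of the time and is corrected at rate $w$. It becomes wrong at rate $1-e$ and becomes right at rate $e+w$. Thus
$$w=1-2e.\tag{A7}$$
After $n$ ticks without a flip, no link has disagreeing ends. So the expected number of activations between successive trembles or probes is bounded in terms of $n$ and $\gamma$. With at most $n$ probes in all, $w=O(\epsilon)$.

In a star, let the island in question play $+$. For the center, $h=\gamma\mathbf 1\{\text{some leaf plays }-\}$. For a leaf, $h=\gamma\mathbf 1\{\text{the center plays }-\}/j$, where $j$ leaves play $+$. Both rates weakly increase when another island moves to $-$. So silence is good news, and by Lemma 1 no island probes after its first observation. ∎

### Proof of Theorem 2

**Lemma A2.** Let an island probe at rate $p$, and let $R_t$ be the time remaining to its deadline. Let $\mathcal A$ be a set of configurations from which the probability of no news for a time $u$ is always at least $e^{-cu}$. For bounded $f\ge0$ vanishing at infinity, the time average of $\mathbb E[f(R_t)\mathbf 1_{\mathcal A}]$ is at most $p\int_0^\infty f(u)e^{cu}\,du$.

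*Proof.* Fix a cycle. The probability that it is in progress, with the configuration in $\mathcal A$, a time $u$ before its deadline is at most $e^{cu}$ times the probability that it ends in a probe. Multiply by $f(u)$, integrate, and sum over cycles. This proves the claim for compactly supported $f$, and uniform approximation gives the rest. ∎

In our units $\Gamma=\gamma+\epsilon$, and Lemma A2 applies to all configurations with $c=\Gamma$. Fix an island, and let $u_0=\Gamma^{-1}\log(1+\Gamma/4)$.

Corrections by probe have rate $p/2$. Those that end a wrong spell longer than $u_0$ have rate at most $e/u_0$. Each of the others follows a flip at which $R_t\le u_0$, and such flips have rate at most $p/4$ by Lemma A2. Hence $p/2\le2e/u_0$.

Corrections by news have rate at most $\Gamma e$. By (A7), $1-2e\le\Gamma e+2e/u_0$. This is the stated bound for each island, and so for their weighted average. ∎

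### Proof of Theorem 3

The lower bound is Theorem 2. For the upper bound, call a maximal interval during which the relays are unanimous an *episode*. By symmetry it suffices to study episodes with $k=0$. We first bound the effect of one observation on the scout's beliefs.

**Lemma A3.** Let $x\ge2\log\gamma$ and $\delta=e^{-x}$. If the scout has an observation at $t$ and none in $(t-\delta,t)$, then $\ell_t\le\ell_{t-\delta}+Cx$. If the observation is a probe or tremble, then also $r_t\le r_{t-\delta}+Cx$.

*Proof.* Take any history with $1\le k\le K$ at $t-\delta$. By turning at most one relay to $-$, and then at most one to $+$, we can make the observed activation (if any) feasible and leave $1\le k\le K$ after it.

These changes can occur within the window, unseen by the scout. For each change, the state takes the required value, a tick corrects the core unless it is already right, and a tick selects a link from the core to the chosen relay. Finally the state takes the observed value. Allot each step a fixed fraction of the window, and forbid other ticks and relay trembles. There are at most $(K+1)M$ links, so the scenario has probability at least $\delta^C$.

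A feasible activation has intensity between $\gamma/((K+1)M)$ and $\gamma$. Bayes' rule now gives the first claim.

For the second claim, condition on her record at $t-\delta$. Let $E$ be the event that her links are unused in the window and $\sigma_t$ has the observed value. We have just shown that $\mathbb P(E,\,1\le k_t\le K)\ge\delta^Ce^{-\ell_{t-\delta}}$.

If $k_t\ge1$, then either $k_{t-\delta}\ge1$ or $k$ visits $1$ in the window. After the first such visit, with probability at least $e^{-2}$ and independently of the state, there is no further tick or relay tremble in the window. Hence
$$\mathbb P(E,\,k_t\ge1)\le\mathbb P(k_{t-\delta}\ge1)+e^2\,\mathbb P(E,\,k_t=1).$$
Dividing gives $e^{r_t}\le\delta^{-C}e^{r_{t-\delta}}+e^2$. ∎

**Lemma A4 (episodes are short).** For $x\ge2\log\gamma$ and $T\ge1$, the expected number of episodes that start in $(e^{-x},T]$ and last longer than $e^{x/100}$ is at most $C\gamma^3e^{-x/2}T$.

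*Proof.* Put $\delta=e^{-x}$, and let $t_0$ be the start of an episode. It is the time of a tick or tremble. Call a maximal interval in which the scout plays $-$ a *dissent*. We first show that, apart from the stated number of exceptions, episodes have four properties.

(i) *There is no tick, tremble or probe by the scout in $[t_0-\delta,t_0)$, and $\ell_{t_0-\delta}\le x$.*

The first part fails at most $C\gamma^2\delta T$ times in expectation. If it holds, then $k_{t_0-\delta}=1$. At each fixed time $s$, the definition of the posterior gives $\mathbb P(k_s=1,\ \ell_s>x)\le\delta$. So the second part adds at most $C\gamma\delta T$ exceptions.

(ii) *The scout's observations in $[t_0,t_0+e^{x/2}]$ are more than $\delta$ apart.*

Her probes respect this gap automatically. She has at most $C\gamma e^{x/2}$ observations there in expectation. Each is followed within $\delta$ by a tick or tremble with probability at most $C\gamma\delta$.

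(iii) *The episode meets at most $3+x/\log\gamma$ dissents, each for a time at most $Cx/\gamma$.*

A dissent that starts in the episode starts in state $-$. The next tick then ends the episode unless a flip comes first, which has probability at most $1/\gamma$. Also, any interval of length $1/\gamma$ with two ticks and no flip ends the dissent or the episode. So (iii) fails with conditional probability at most $Ce^{-x}$.

(iv) *The scout has at most $Cx$ observations in the episode.*

Condition on her record at the start of a cycle and on the time $u$ to her next tremble. If her deadline comes first, a confirming probe has probability at most $1/2$. Otherwise a confirming tremble has probability at most $(1+e^{-2u})/2$. Averaging over $u$, the cycle ends in a confirming probe or tremble with probability at most $0.6$.

Call an observation *bad* if it is followed by $C_0x$ more, of which at most $x$ are not confirming probes or trembles. For a large constant $C_0$, Azuma's inequality shows that each observation is bad with conditional probability at most $e^{-x}$.

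Inside an episode, every observation other than a confirming probe or tremble is a correction. Under (iii) there are at most $x$ of these. So if (iii) holds and (iv) fails, her first observation in the episode is bad. Distinct episodes have distinct first observations, and at most one of those in question falls after $T$. This adds at most $C\gamma e^{-x}T$ exceptions.

Now take an episode with properties (i)–(iv), and follow
$$\Lambda_t=\frac{\ell_t}{\sqrt\beta}+\frac{r_t+x}\beta$$
from $t_0-\delta$ until the episode ends or time $t_0+e^{x/2}$ is reached. Initially $\Lambda\le Cx/\beta$. By Lemma A3, this remains true after an observation at $t_0$, if there is one. Divide the remaining time into windows of length $\delta$ that end in an observation, and silent stretches between them.

- A silent stretch in which she plays $+$ has length $d\le C\Lambda$, by Lemma 3. By Lemma A1, it raises $\ell$ by at most $\beta d+3\log\gamma$ and $r$ by at most $2\eta\beta d+5\log\gamma$. So $\Lambda$ becomes at most $(1+o(1))\Lambda+Cx/\beta$.
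- A window in which she plays $+$ ends in a probe or tremble. It adds at most $Cx/\beta$, by Lemma A3.
- Any silence of length $d$ raises $\ell$ by at most $2\gamma d$, because there may have been no tick or relay tremble. By (iii), (iv) and Lemma A3, a whole dissent therefore raises $\ell$ by at most $Cx^2$. Since $r\le\ell$, it leaves $\Lambda$ at most $2\Lambda/\sqrt\beta+Cx^2/\beta$.

Thus, throughout,
$$\Lambda\le\frac{Cx^3}\beta\,(1+o(1))^{Cx}\Big(\frac2{\sqrt\beta}\Big)^{3+x/\log\gamma}=e^{o(1)x},$$
uniformly in $x\ge2\log\gamma$, because $\log(1/\beta)=o(\log\gamma)$. There are at most $Cx$ pieces, so their total length is also $e^{o(1)x}$. This is less than $e^{x/100}$, and the episode has ended by then. ∎

**Lemma A5 (episodes are rare).** Episodes start at rate $\nu=O(\gamma^{-3/2}\log\gamma)$.

*Proof.* Let $z$ be the number of islands playing $-$, and put $Z=\gamma^{5/2}$. We first bound the rate $\rho$ of self-corrections by hubs that occur while $\sigma=+$ and $z\le Z$.

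Put $u_0=(\log\gamma)/(2\gamma)$. At most two such corrections follow each flip to $+$, and only if one of the following events occurs.

- A hub's deadline is within $u_0$ of the flip. This has rate $O(\gamma^{-1/2})$, by Lemma A2.
- Within $u_0$ of the flip there is a tremble, or there are fewer than two ticks. This has probability $O(\gamma^{-1/2}\log\gamma)$.
- At the flip $z>2Z$, and $z$ falls to $Z$ before the next flip. This has probability $O(e^{-Z/(2\gamma)})$.
- At the flip $z\le2Z$, and one of the next two ticks selects a link of a right hub while the other hub is wrong. This has probability $O(KZ/M)$.

Hence $\rho=O(\gamma^{-1/2}\log\gamma)$.

Let $y=z+\gamma\mathbf 1\{\sigma=-,\ z\ge1\}$ and $\chi=(Z-y)_+^2/(2Z)$. When $0<z<M+2$, each tick changes $z$ by $-\sigma$. Ticks and flips together then give $y$ zero drift and variance rate $\gamma+\gamma^2$, so they give $\chi$ drift at most $\gamma^2/Z$. When $z$ is $0$ or $M+2$, they leave $\chi$ unchanged.

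A self-correction raises $\chi$ by at most one, and only if $\sigma=+$ and $z\le Z$. Each exit from $z=0$ lowers $\chi$ by at least $\gamma/2$. Since $\chi$ is bounded, these exits have rate at most
$$\frac2\gamma\Big(\frac{\gamma^2}Z+\rho+2M^{-3}\Big)=O(\gamma^{-3/2}\log\gamma).$$
Finally, an episode with $k=0$ starts in state $+$. It reaches $z=0$ if two ticks precede the next flip, which has probability at least $1/2$. ∎

Every episode is almost surely finite. For those starting after time zero, let $x\to\infty$ in Lemma A4. An episode at time zero occurs only when $\epsilon>0$, and relay trembles then ensure that it ends. So the fraction of time spent in episodes satisfies
$$U\le\nu\gamma^{1/4}+C\gamma^3\int_{\gamma^{1/4}}^\infty y^{-50}\,dy=o(1/\gamma).$$

**The core's loss.** Fix $\alpha\in(0,\frac12)$. Call a configuration *crowded* if the relays are not unanimous, the hubs disagree, and the scout holds a share at least $\alpha$ of the disagreeing links. In a crowded configuration she agrees with at most $M/(K\alpha)\le M/4$ relays. Let $\mathcal B$ be the set of crowded configurations in which the core is wrong, and let $q$ be the rate of entry into $\mathcal B$. A flip ends any visit to $\mathcal B$, so the fraction of time spent there is at most $q$.

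Outside $\mathcal B$ and outside episodes, a wrong core is corrected with intensity at least $(1-\alpha)\gamma$. Its corrections have rate at most one. So the fraction $e$ of time that it is wrong satisfies
$$e\le\frac1{(1-\alpha)\gamma}+q+U.\tag{A8}$$

Let $p\le2$ be the scout's probe rate. While she is right and the core is wrong, changes by relays only reduce her share. So there are three ways to enter $\mathcal B$.

*At the end of an episode.* This has rate at most $\nu=o(1/\gamma)$.

*By a correction of the scout while both hubs are wrong and the relays are not unanimous.* Such a stretch begins at the end of an episode, or at a flip when both hubs were right. It is over by the next tick. That tick selects the scout with probability $1/(K+1)$, and she trembles before it with probability at most $2/(n\gamma)$. She probes before it with probability at most $e^{-\gamma R_t}$. Lemma A2 applies with $c=2$ to configurations in which both hubs are right, since there her activation rate is at most $\beta$ until the next flip. The total rate is thus at most $p/(\gamma-2)+o(1/\gamma)$.

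*By a flip from a crowded configuration in which the scout is wrong.* The rate equals the fraction of time spent in such configurations. This is at most $w/(\alpha\gamma)$, where $w$ is the rate at which activations correct her in them. After such a correction she agrees with at least $3M/4$ relays. Before the next one, either she switches while agreeing with at least half of the relays, or relays change action at least $M/4$ times. While she agrees with at least half, her activation rate is at most $\beta$. Hence $w\le p+\beta+2/n+C\gamma/M$.

Together, for fixed $\alpha$,
$$q\le\frac{3p+o(1)}{\alpha\gamma}.\tag{A9}$$

It remains to show that $p=o(1)$. Fix $x>0$. Consider a cycle of the scout in which she plays $a$ and her deadline is at most $x$ away, and let $\xi$ be its length. Measuring time from its start, $a\sigma_te^{2t}$ is a martingale with initial value one. A probe contributes zero to its stopped expectation. Let $E$ be the event that the cycle ends in confirming news. Then $1\le\mathbb E[e^{2\xi};E]$, and so
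$$\mathbb P(\text{probe})\le1-\mathbb P(E)\le\mathbb E[e^{2\xi}-1;E]\le2e^{2x}\,\mathbb E[\xi;E].$$

Confirming news outside $\mathcal B$ has rate at most $2/n+\beta+\gamma U+2\alpha$. The four terms cover her trembles, times when the hubs agree, episodes, and uncrowded times when only the core is wrong. A cycle that ends in $\mathcal B$ either contains an entry into $\mathcal B$ or lies within one visit. Those of length at most $x$ therefore occupy a fraction of time at most $(x+1)q$, which is $o(1)$ by (A9). Cycles longer than $x$ have rate at most $1/x$. Summing over cycles,
$$p\le\frac1x+4\alpha xe^{2x}+o(1).$$
Let $\gamma\to\infty$, then $\alpha\to0$, and then $x\to\infty$. This gives $p=o(1)$.

By (A9), $q=o(1/\gamma)$ for each fixed $\alpha$. So (A8) yields $e\le(1+o(1))/\gamma$, and
$$\mathcal L\le e+\frac{M+1}n\le(1+o(1))\frac\lambda{2\gamma}.\qquad∎$$
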